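# Bias-Span-Constrained Exploration with Regret Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SCOUT, a learning algorithm for unknown average-reward Markov decision processes (MDPs) with $A$ actions and finitely or countably many states. It is given a bound $c$ on the span of the optimal bias and a policy that leads back to the initial state in at most $\tau$ steps on average, such as a reset action. Let $b=c+\tau$, and let $N$ be the size of the smallest set of states such that round trips beyond it cost at least $2b$ in expectation. SCOUT runs in polynomial time, does not know $N$, and has regret $\widetilde O(\sqrt{bNAT}+bN^2A)$. Existing bounds contain the number of reachable states in place of $N$, and that number can be exponentially larger or infinite. The factor $2$ can be replaced by any constant above $1$, and by no constant below $1$. We also treat regions that are cheap to enter but too diffuse to learn, remove the knowledge of $c$ and $\tau$, and show that every finite MDP with a reset, gain at most $1/2$ and large $N$ is close to a hard instance.

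## 1. Introduction

A reinforcement learning agent has to decide which parts of its environment deserve a visit. Regret bounds measure how well it decides, and their parameters indicate what makes the decision hard. In an MDP with $S$ states, $A$ actions and diameter $D$, UCRL2 (Jaksch et al., 2010) has regret $\widetilde O(DS\sqrt{AT})$ after $T$ steps. Bartlett and Tewari (2009) replaced $D$ by a known bound $c$ on the optimal bias span, and Fruit et al. (2018a) gave the first tractable algorithm of this kind, SCAL. The minimax rate $\sqrt{cSAT}$ was later attained (Zhang and Ji, 2019), also without knowing $c$ (Boone and Zhang, 2024). The best bound we know of is $\widetilde O(\sqrt{cSAT}+cS^2A)$, with refinements for small variance and sparse transitions (Zamir et al., 2026).

These bounds count every state, whereas the experiments of Fruit et al. (2018a) point to a stronger effect. In their Knight Quest game, many states can be reached only by buying useless armour. They attribute the advantage of SCAL to the fact that a small $c$ stops it from pursuing such states. Indeed, no state is worth more than $c$, so a state that costs more than $c$ to reach cannot repay the journey. This suggests that the size of the remote part of an MDP should not matter at all.

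Earlier results that avoid $S$ do not establish this. Fruit et al. (2018b) and, for episodic problems, Chen et al. (2024) adapt to the reachable states, but they count remote states that are reachable. Gupta et al. (2022) study episodic MDPs with a given approximation of the optimal value function. They discard the states that can be entered only through actions ruled out by a one-step lookahead on that approximation. Autonomous exploration (Lim and Auer, 2012; Chen et al., 2023) handles countable MDPs with a reset action, but its goal is to reach nearby states and it has no rewards. In deterministic planning, the reasoning above is the pruning of A\* (Hart et al., 1968; Dechter and Pearl, 1985).

In this paper we show that the bias span removes the number of states from the regret, provided that the learner knows a way back to its initial state. We define the relevant number of states $N$ (Sec. 4), give a planner (Sec. 5), and prove the bound of Zamir et al. quoted above with $N$ in place of $S$ and $c+\tau$ in place of $c$ (Sec. 6). No features, metric or factorization are assumed. In Sec. 7 we show that the cost threshold defining $N$ is sharp, that the way back must be known, and that a large $N$ is a real obstacle.

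## 2. Preliminaries

We consider an MDP $M$ with a countable state space $\mathcal S$, a set of $A$ actions, transition probabilities $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. The initial state is $o$. We write $p_{s,a}v=\sum_{s'}p(s'|s,a)v(s')$ and $Lv(s)=\max_a\{r(s,a)+p_{s,a}v\}$. We assume that the optimality equation
$$g^*+h^*=Lh^*$$
has a bounded solution, which is the case in every finite weakly communicating MDP. We normalize $h^*(o)=0$. The *gap* of a pair is
$$\Delta(s,a)=g^*+h^*(s)-r(s,a)-p_{s,a}h^*\ge0 .$$

**Prior knowledge.** The learner is given two things.

1. A number $c\ge1$ with $h^*\le c$. Any bound on the span $sp\{h^*\}$ will do.
2. A stationary, possibly randomized, *return policy* $\pi_0$, and a bound $\tau\ge1$ on its expected time $\tau(s)$ to reach $o$ from any state $s$. Here $\tau(o)=0$.

Following $\pi_0$ shows that $h^*\ge-\tau$. We set $b=c+\tau$. A reset action gives $\tau=1$. Only the time to come back is bounded, so the diameter may be infinite.

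**Learning problem.** The learner knows the actions and the horizon $T$, and it recognizes states that it has seen. It knows nothing else about $\mathcal S$, $p$ or $r$. Its regret is $\mathrm{Reg}(t)=\sum_{i\le t}(g^*-r_i)$, including the steps spent returning. The symbol $\lesssim$ hides numerical constants, and $\iota=2\ln(4AT/\delta)$ for a confidence parameter $\delta\in(0,1)$.

## 3. Optimistic Exploration in Large MDPs

SCAL builds an optimistic model and truncates its value function at $c$ above the minimum. In a large MDP, a natural attempt is to model only the states seen so far and to give all others the maximal value. This meets two obstacles.

**Sunk costs.** Truncation may show that a distant frontier is not worth leaving $o$ for. But once the learner stands at the frontier, the next unknown state is one step away and has the maximal value. In an endless corridor without rewards, a greedy learner can keep walking forever.

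**Statistical error.** A model with $u$ states has a regret bound of order $\sqrt{cuAT}$. Even if each irrelevant state costs $c$ to discover, this much regret pays for $\sqrt{uAT/c}$ discoveries. The resulting inequality $u\lesssim\sqrt{uAT/c}$ allows linear regret.

SCOUT therefore turns back whenever it meets a state outside its model. It adds that state only after turning back there many times.

## 4. The Relevant Number of States

We measure distance by lost reward, as in the hitting costs of Dai and Walter (2019).

**Definition 1.** Let $o\in C\subseteq\mathcal S$. A *trip in $C$* starts at $o$ and follows any policy up to a bounded stopping time. The state at that time is the *turning state*, and all earlier states must lie in $C$. The trip then follows $\pi_0$ until it is at $o$. For $\varepsilon\ge0$, its *loss* is $\ell_\varepsilon=\mathbb E\sum_t(g^*+\varepsilon-r_t)$, summed over the whole trip.

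**Definition 2.** Let $k\in\mathbb N\cup\{\infty\}$ and $\lambda>0$. A set $K$ is a *$(k,\lambda,\varepsilon)$-enclosure* if every trip in every set $C$ with $|C|\le k$ satisfies
$$\ell_\varepsilon\ \ge\ \lambda\,\mathbb P(\text{the turning state lies in }C\setminus K). \tag{1}$$
We write $N_k(\lambda,\varepsilon)$ for the smallest size of an enclosure.

The main case is $k=\infty$, where it suffices to take $C=\mathcal S$. Then (1) says that a prize of $\lambda$ placed on every state outside $K$ would not be worth a trip. Trips may leave $K$ quickly, as long as they do so with small probability.

**Lemma 1.**

1. Every trip satisfies $\ell_\varepsilon=\mathbb E\sum_t(\Delta(s_t,a_t)+\varepsilon)$.
2. $N_k(\lambda,\varepsilon)$ is nondecreasing in $k$ and $\lambda$, nonincreasing in $\varepsilon$, and at most the number of reachable states.
3. With deterministic transitions, $N_\infty(\lambda,\varepsilon)$ is the number of states $s$ such that some trip turning surely at $s$ has $\ell_\varepsilon<\lambda$.
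4. $N_\infty(\lambda,\varepsilon)$ is finite for every $\varepsilon>0$.

*Proof.* A trip has finite expected length and ends where it starts, so the terms in $h^*$ cancel by optional stopping. This gives 1, and 2 follows. Claim 3 holds because every trip is then a mixture of fixed outbound paths, each with a nonnegative sum of gaps.

For 4, let $j=\lceil2\lambda/\varepsilon\rceil$. The law of the first $j$ steps under any policy is at most $A^j$ times their law under uniformly random actions. Hence there is a finite $K\ni o$ that every policy leaves within $j$ steps with probability at most $\varepsilon/(2\lambda)$. A trip that turns after $\sigma$ steps turns outside $K$ with probability at most
$$\mathbb P(\sigma>j)+\frac{\varepsilon}{2\lambda}\mathbb P(\sigma\ge1)\le\frac{\varepsilon\,\mathbb E\sigma}{\lambda}\le\frac{\ell_\varepsilon}{\lambda}.\qquad\square$$

In the next two examples, $M_0$ has $S_0$ states, gain $g^*\ge1/2$, and a reset action with reward $0$ that serves as $\pi_0$.

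**Example 1 (useless items).** Add $d$ items to $M_0$, and let the state record which items are held. Items have no effect, and the reset drops them. For each item, a new action earns $0$ and picks the item up with probability $1/b$. There are $S_02^d$ states. The new actions have gap $g^*$. A trip that turns with at least four items with probability $q$ makes at least $4bq$ attempts in expectation, so it loses at least $2bq$. Thus $N_\infty(2b,0)\le S_0(d+1)^3$.

**Example 2 (a source of noise).** Add $d$ states to $M_0$, and an action at $o$ that earns $0$ and leads to one of them uniformly at random. In the new states, every action except the reset does the same. Entering and resetting loses at most $2$, so $N_\infty(2b,0)\ge d/2$. However, each random draw has gap at least $1/2$ and hits a given set of $k$ states with probability at most $k/d$. Hence $N_k(2b,0)\le S_0$ when $d\ge4bk$.

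**Small optimal policies.** A finite $k$ thus discounts diffuse regions. It can be used when near-optimal behavior needs only $k$ states, in the following sense.

**Definition 3.** A *$(k,\varepsilon)$-core* is a set $C\ni o$ with $|C|\le k$, together with a function $f:\mathcal S\to[-\tau,c]$ such that $f(o)=0$, $f=-\tau$ outside $C$, and $g^*-\varepsilon+f\le Lf$ on $C$.

The pair $(\mathcal S,h^*)$ is always an $(\infty,0)$-core. If a policy greedy for $h^*$ can reach at most $k$ states from $o$, these states form a $(k,0)$-core.

## 5. Planning with TRIPOPT

The learner keeps a finite set $U\ni o$ of *admitted* states and records samples only there. For $s\in U$, let $\nu(s,a)$ be the number of samples of $(s,a)$, rounded down to a power of two, or $0$ if there is none. Given the first $\nu=\nu(s,a)$ samples $(r_i,s'_i)$ and a parameter $\beta>0$, define
$$Q_V(s,a)=\frac1\beta\ln\Big(\frac1\nu\sum_{i\le\nu}e^{\beta(r_i+V(s'_i))}\Big)+\frac{8\iota}{\beta\nu}, \tag{2}$$
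with $Q_V(s,a)=\infty$ if $\nu=0$. This estimate is monotone in $V$. It combines ideas from monotone bonuses (Zhang et al., 2021), exponential utilities (O'Donoghue, 2021) and bonuses of order $1/\nu$ (Lee and Oh, 2025).

**Definition 4.** A *plan* is a triple $(g,C,V)$ with $g\le1$, $o\in C$, $|C|\le k$ and $V:\mathcal S\to[-\tau,c]$, such that:

- $V(o)=0$, $V=c$ on $C\setminus U$, and $V=-\tau$ outside $C$;
- every $s\in C\cap U$ with $V(s)>-\tau$ satisfies
$$g+V(s)\le\max_aQ_V(s,a). \tag{3}$$

The states in the second item are *active*. In particular $o$ is active.

The cap $c$ is the truncation of Fruit et al. (2018a), anchored at $o$. The floor $-\tau$ is the value of turning back.

TRIPOPT tests a pair $(g,C)$ as follows. It sets $V=c$ on $(C\cap U)\setminus\{o\}$ and fixes the other values as in Definition 4. While some active $s\ne o$ violates (3) by more than $1/T$, it replaces $V(s)$ by $\max\{-\tau,V(s)-1/T\}$. It then accepts if (3) holds at $o$.

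The test is run for $g=1,1-1/T,1-2/T,\dots$, and TRIPOPT returns $(g-1/T,C,V)$ at the first acceptance. For $k=\infty$ it tries only $C=\mathcal S$. For finite $k$ it tries all admissible sets of observed states.

**Lemma 2.** TRIPOPT returns a plan whose gain is within $2/T$ of that of the best plan. Its running time is polynomial in $T$, $A$ and $b$ for $k=\infty$, and at most $(T+1)^k$ times larger for finite $k$.

*Proof.* A test makes at most $|U|\lceil bT\rceil$ updates. It accepts once $g\le-\tau$, because $Q_V\ge-\tau$. The output is a plan by the stopping rule.

Suppose that $(g,C,V')$ is a plan. We claim that $V\ge V'$ throughout the test of $(g,C)$. This is true initially. When $s$ is updated, either $V'(s)=-\tau$, or
$$V'(s)\le\max_aQ_{V'}(s,a)-g\le\max_aQ_V(s,a)-g<V(s)-1/T .$$
So the claim is preserved, and the test accepts by monotonicity.

Finally, a plan remains a plan if we lower $g$ or remove unobserved states from $C$. For $k=\infty$, it also remains a plan if we set $C=\mathcal S$ and raise $V$ to $c$ outside $U$. $\square$

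## 6. Learning with SCOUT

SCOUT takes a margin $\kappa\in(0,1]$ and runs in phases indexed by a capacity $n$. Let
$$\eta=\frac\kappa{10},\qquad\gamma=\frac{\eta}{192b},\qquad W(n)=\iota\sqrt{bnAT}+\frac{\iota^2bn^2A}{\eta}.$$
Phase $n$ uses
$$\beta=\min\Big\{\frac\gamma2,\ \iota\sqrt{\frac{nA}{bT}}\Big\},\qquad m=\Big\lceil\frac{\zeta W(n)}{\eta bn}\Big\rceil, \tag{4}$$
where $\zeta\ge1$ is a numerical constant fixed in App. B.

> **Algorithm SCOUT.** Input: $c,\tau,\pi_0,T,\delta,\kappa,k$. Let $n_0=1$ if $k=\infty$, and $n_0=k$ otherwise.
>
> **For** phases $n=n_0,2n_0,4n_0,\dots$, discard all data and set $U=\{o\}$. Repeat the following until the phase has made $nm$ probes.
>
> 1. Compute a plan $(g,C,V)$ with TRIPOPT.
> 2. *Outbound leg.* Play an action maximizing $Q_V$ and record the sample. Continue until the new state is not active, or the sample count of the pair just played is a power of two.
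> 3. If the current state is in $C\setminus U$, count one *probe* of it. At its $m$-th probe, add it to $U$.
> 4. *Return leg.* Follow $\pi_0$ until the state is $o$, without recording samples.

Every plan in phase $n$ is computed with $|U|\le n$. Splitting the states into known and unknown ones goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Chen et al. (2024) also admit a state once a count crosses a threshold, in their case to certify that it is reachable.

**Theorem 3.** Fix $\varepsilon\in[0,1]$ and let $\lambda=(1+\kappa)b$. If $k=\infty$, let $N=N_\infty(\lambda,\varepsilon)$. If $k<\infty$, assume that $M$ has a $(k,\varepsilon)$-core and let $N=k+N_k(\lambda,\varepsilon)$. With probability at least $1-\delta$, SCOUT satisfies, for all $t\le T$,
$$\mathrm{Reg}(t)\ \lesssim\ \frac{\iota\sqrt{bNAT}}{\kappa^{3/2}}+\frac{\iota^2bN^2A}{\kappa^4}+\frac{\varepsilon T}{\kappa}.$$
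If $\varepsilon=0$, then on the same event every plan is computed with $|U|\le20N/\kappa$.

The algorithm knows neither $N$ nor $\varepsilon$, and $S$ does not appear even inside a logarithm. In Example 1 the regret is polynomial in $d$, whereas bounds in terms of $S$ are exponential. In Example 2, with $k=S_0$, it is bounded uniformly over large $d$.

The proof (App. B) compares two prices of a probe. The plan pays at most $b$ for each probe, up to statistical error. By (1), each probe outside an enclosure $K$ really costs at least $(1+\kappa)b$. Once the probes are numerous enough to dominate the statistical error, a fraction of order $\kappa$ of them must therefore fall in $K$. But $K$ can absorb only $m|K|$ probes. A phase with $n\gg|K|/\kappa$ thus never exhausts its budget, unless $\varepsilon T$ is large.

**Unknown $c$ and $\tau$.** At a higher price, the return policy alone suffices (App. C).

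**Theorem 4.** There is a polynomial-time algorithm that receives only $\pi_0$, $T$ and $\delta$ and has the following guarantee. Let $H=\max\{1,sp\{h^*\},\sup_s\tau(s)\}$, fix $\varepsilon\in[0,1]$, and let $N=N_\infty(8H,\varepsilon)$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\widetilde O\big(HNA\sqrt T+H^2N^4A^2+\varepsilon T\big).$$

If uniformly random play returns to $o$ in bounded expected time, it can serve as $\pi_0$, and no prior knowledge is needed.

## 7. Lower Bounds

The leading term of Theorem 3 is optimal in the worst case, up to logarithms. For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, Jaksch et al. (2010, Thm. 5) construct MDPs that force regret $\Omega(\sqrt{DSAT})$. These MDPs differ only in the position of one good action. They share a return policy, and they have $b=O(D)$ and $N\le S$.

**The threshold $b$ is sharp.** The next result, with $d=\lfloor\kappa b\rfloor$, shows that no polynomial bound holds if $1+\kappa$ is replaced by $1-\kappa$ in Theorem 3.

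**Theorem 5.** Let $b,d$ be integers with $1\le d\le b-2$, and let $T\le2^{d-1}$. For every algorithm there is a deterministic MDP with $A=3$, $\tau=1$, $c=b-1$ and $N_\infty(b-d,0)\le b$ in which $\mathbb E\,\mathrm{Reg}(T)\ge T/2$.

*Proof.* From $o$, a corridor of $b-d-1$ steps leads to the root of a binary tree of depth $d$. Two actions move forward, and at a leaf they stay put. The third action resets. All rewards are $0$, except that staying at one good leaf earns $1$.

Then $g^*=1$. On the path $K$ to the good leaf, $h^*$ is the distance from $o$, and elsewhere it is $-1$. The path has $b$ states, and every move that leaves it has gap more than $b-d$. So $K$ is an enclosure by Lemma 1.

If all rewards are $0$, the algorithm visits at most $T$ of the $2^d$ leaves. It therefore misses a uniformly random good leaf with probability at least $1/2$. $\square$

**The return policy must be known.** Its existence is not enough.

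**Proposition 6.** Let $T\le2^{d-1}$. For every algorithm that is not given $\pi_0$, there is an MDP with $A=2$, $c=1$, a return policy with $\tau=d$, and $N_\infty(2b,0)\le2b^2$, in which $\mathbb E\,\mathrm{Reg}(T)\ge T/4$.

*Proof.* Draw independent uniform actions $\theta_0,\theta_1,\dots$ At $o$, action $\theta_0$ stays and earns $1$, and the other action leads to state $(1,0)$. At $(i,j)$, action $\theta_i$ leads to $(i+1,j+1)$ and the other to $(i+1,0)$. We identify every $(i,d)$ with $o$. All other rewards are $0$.

Playing $\theta_i$ returns within $d$ steps. We have $g^*=1$ and $h^*(i,j)=j-d$. Reaching $(i,j)$ loses at least $i$, so $o$ and the states with $i<2b$ form an enclosure.

The first action is wrong with probability $1/2$. Each later guess is then right independently with probability $1/2$ until the learner returns. It returns within $T$ steps with probability at most $T2^{-d}\le1/2$. $\square$

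**A large $N$ is an obstacle in every MDP.** The previous results concern special constructions. The next one starts from an arbitrary MDP. An *extension* of $M$ adds one state and two actions, and leaves all existing state-action pairs unchanged.

**Theorem 7.** Let $M$ be finite and communicating, with $g^*\le1/2$, $sp\{h^*\}\le c$, and a reset action of reward $0$ as $\pi_0$. Let $\lambda\ge1$ and $0<\varepsilon\le1/4$. Suppose that for some $k\in\mathbb N\cup\{\infty\}$,
$$N_k(\lambda,\varepsilon)>1+4T\min\{k,T\}/\varepsilon .$$
Then for every algorithm, even one that knows $M$, there is an extension of $M$ with optimal bias span at most $c+\lambda+1$ in which $\mathbb E\,\mathrm{Reg}(T)\ge\varepsilon T/16-2$.

The proof is in App. D. On the extensions of $M$, regret of order $\varepsilon$ per step thus persists until $T$ is of order $\sqrt{\varepsilon N_\infty}$, and also until it is of order $\varepsilon N_k/k$.

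## 8. Conclusion

A bound on the bias span and a known way back make the remote part of an MDP irrelevant to learning. SCOUT attains the minimax leading term with the size of an enclosure in place of the number of states, at the sharp cost threshold.

Three gaps remain. The lower-order term of Theorem 3 is quadratic in $N$. Theorem 7 matches it only up to a polynomial, and it concerns extensions of $M$, whose own enclosures may differ from those of $M$. For finite $k$ the planner enumerates subsets, and we do not know whether $N_k$ can be attained in polynomial time.

## References

- Abbasi-Yadkori, Y., Pacchiano, A., Phan, M. Regret balancing for bandit and RL model selection. arXiv, 2020.
- Azar, M. G., Osband, I., Munos, R. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Bartlett, P., Tewari, A. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
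- Boone, V., Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- Brafman, R., Tennenholtz, M. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- Chen, L., Tirinzoni, A., Lazaric, A., Pirotta, M. Layered state discovery for incremental autonomous exploration. ICML, 2023.
- Chen, M., Pacchiano, A., Zhang, X. State-free reinforcement learning. arXiv:2409.18439, 2024.
- Dai, F., Walter, M. Maximum expected hitting cost of a Markov decision process and informativeness of rewards. NeurIPS, 2019.
- Dechter, R., Pearl, J. Generalized best-first search strategies and the optimality of A\*. JACM, 1985.
- Fruit, R., Pirotta, M., Lazaric, A., Ortner, R. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018a.
- Fruit, R., Pirotta, M., Lazaric, A. Near optimal exploration-exploitation in non-communicating Markov decision processes. NeurIPS, 2018b.
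- Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S., Levine, S. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. NeurIPS, 2022.
- Hart, P., Nilsson, N., Raphael, B. A formal basis for the heuristic determination of minimum cost paths. IEEE Trans. Systems Science and Cybernetics, 1968.
- Jaksch, T., Ortner, R., Auer, P. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Kearns, M., Singh, S. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- Lee, H., Oh, M. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- Lim, S. H., Auer, P. Autonomous exploration for navigating in MDPs. COLT, 2012.
- O'Donoghue, B. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.
- Zamir, G., Zurek, M., Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
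- Zhang, Z., Ji, X. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.
- Zhang, Z., Ji, X., Du, S. Is reinforcement learning more difficult than bandits? COLT, 2021.

## Index of the Appendix

- App. A: concentration inequalities that do not involve the number of states.
- App. B: the regret of SCOUT (Theorem 3).
- App. C: learning without $c$ and $\tau$ (Theorem 4).
- App. D: hard extensions (Theorem 7).

## A. Concentration Inequalities

Let $\mathcal F_t$ be the history up to and including $s_t$, and define
$$\Delta_t=\mathbb E[\Delta(s_t,a_t)\mid\mathcal F_t],\qquad\sigma_t^2=\mathrm{Var}(r_t+h^*(s_{t+1})\mid\mathcal F_t).$$

### A.1 A drift inequality

The following lemma is an exponential form of the total-variance argument used by Azar et al. (2017) and Zamir et al. (2026).

**Lemma 8.** Let $x_t\in[0,R]$ and $e_t,d_t\ge0$ be $\mathcal F_t$-measurable. Let $y_t\in[0,R]$ be $\mathcal F_{t+1}$-measurable, with conditional variance $v_t$ and $\mathbb E[y_t|\mathcal F_t]\le x_t+e_t-d_t$. For $\eta\in(0,1]$, let $\psi(x)=(R/\eta)\ln(1+\eta x/R)$. With probability at least $1-e^{-\iota}$, for all $t$,
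$$\sum_{i\le t}\Big(\frac{d_i}{1+\eta}+\frac{\eta v_i}{16R}\Big)\le\sum_{i\le t}\big(e_i+\psi(x_i)-\psi(y_i)\big)+\frac{2R\iota}{\eta}.$$
Moreover, $1/(1+\eta)\le\psi'\le1$ on $[0,R]$.

*Proof.* Let $\theta=\eta/R$, $z=1+\theta y_t\in[1,2]$ and $\bar z=\mathbb E[z|\mathcal F_t]$. On $[1,2]$, the second derivative of the square root is at most $-2^{-7/2}$. Expanding at $\bar z\le 2$ gives
$$\mathbb E[\sqrt z\,|\mathcal F_t]\le\sqrt{\bar z}\,(1-\theta^2v_t/32).$$
Also,
$$\frac{\bar z}{1+\theta x_t}\le1+\frac{\theta(e_t-d_t)}{1+\theta x_t}\le\exp\Big(\theta e_t-\frac{\theta d_t}{1+\eta}\Big).$$
Hence
$$\exp\Big\{\frac\theta2\Big(\psi(y_t)-\psi(x_t)-e_t+\frac{d_t}{1+\eta}+\frac{\theta v_t}{16}\Big)\Big\}$$
has conditional mean at most $1$. Apply Ville's inequality to the product of these terms. The bounds on $\psi'$ are immediate. $\square$

**Lemma 9.** For any algorithm, with probability at least $1-3T^2e^{-\iota}$, every interval $I\subseteq[1,T]$ satisfies
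$$\sum_{t\in I}\sigma_t^2\lesssim b|I|+b^2\iota,\qquad\Big|\sum_{t\in I}(g^*-r_t-\Delta_t)\Big|\lesssim\sqrt{b|I|\iota}+b\iota .$$

*Proof.* Fix $I$. The optimality equation gives $\mathbb E[h^*(s_{t+1})|\mathcal F_t]\le h^*(s_t)+1$. Apply Lemma 8 on $I$ with $x_t=h^*(s_t)+\tau$, $y_t=x_{t+1}$, $R=b$, $e_t=1$, $d_t=0$ and $\eta=1$. This gives $\sum_Iv_t\le16b(|I|+b+2b\iota)$. The first claim follows from $\sigma_t^2\le1+2v_t$.

Let $Y_t=r_t+h^*(s_{t+1})$ and $\xi_t=\mathbb E[Y_t|\mathcal F_t]-Y_t$. Then
$$g^*-r_t-\Delta_t=\xi_t+h^*(s_{t+1})-h^*(s_t).$$
For $0<\theta\le1/(2b)$ we have $\mathbb E[e^{\pm\theta\xi_t}|\mathcal F_t]\le e^{\theta^2\sigma_t^2}$. So $|\sum_I\xi_t|\le\theta\sum_I\sigma_t^2+\iota/\theta$ with probability at least $1-2e^{-\iota}$. Take $\theta=\min\{1/(2b),\sqrt{\iota/(b|I|)}\}$ and a union bound over $I$. $\square$

### A.2 Accuracy of the optimistic estimates

For $\nu$ independent copies $Y_i$ of a variable $Y$, write $\widehat E_\theta[Y]=\theta^{-1}\ln(\nu^{-1}\sum_ie^{\theta Y_i})$. This quantity is nondecreasing in $\theta>0$.

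**Lemma 10.** Suppose that $Y$ takes values in an interval of length at most $1/(2\theta)$. Each of the following holds with probability at least $1-e^{-x}$:
$$\widehat E_\theta[Y]\le\mathbb EY+3\theta\,\mathrm{Var}\,Y+\frac{x}{\theta\nu},\qquad\widehat E_\theta[Y]\ge\mathbb EY-\frac{8x}{\theta\nu}.$$

*Proof.* Let $Z=\theta(Y-\mathbb EY)\in[-\frac12,\frac12]$ and $X=e^Z-1\in[-0.4,1]$. Then $Z+Z^2/3\le X\le Z+Z^2$ and $X^2\le2Z^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb Ee^X\le e^{3\mathbb EZ^2},\qquad\mathbb Ee^{-X/6}\le1 .$$
By Chernoff's bound, the sample mean $\bar X$ satisfies each of $\bar X\le3\mathbb EZ^2+x/\nu$ and $\bar X\ge-6x/\nu$ with probability at least $1-e^{-x}$. Finally, $\theta(\widehat E_\theta[Y]-\mathbb EY)=\ln(1+\bar X)$, which lies between $\frac43\min\{\bar X,0\}$ and $\bar X$. $\square$

Let $f$ be the function of the core in Theorem 3, with $f=h^*$ for $k=\infty$. Let $\mathcal V_n$ be the set of functions $\mathcal S\to[-\tau,c]$ that are identically $c$, or identically $-\tau$, outside some set of at most $n$ states. The value function of every plan computed in phase $n$ lies in $\mathcal V_n$. We write $\mathrm{Var}_{s,a}$ for the variance over one sample of $(s,a)$, and $\sigma^2(s,a)$ for the variance of the reward plus $h^*$ at the next state.

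**Lemma 11.** With probability at least $1-8AT^2e^{-\iota}$, the following hold in every phase $n$, for every admitted pair with $\nu=\nu(s,a)\ge1$ and every $V\in\mathcal V_n$:
$$Q_f(s,a)\ge r(s,a)+p_{s,a}f, \tag{5}$$
$$Q_V(s,a)\le r(s,a)+p_{s,a}V+6\beta\sigma^2(s,a)+6\gamma\,\mathrm{Var}_{s,a}(V-h^*)+B/\nu . \tag{6}$$
Here $B$ depends only on the phase and satisfies $b+1\le B\lesssim\iota(1/\beta+n/\gamma)$.

*Proof.* Over all phases, at most $2AT$ pairs are admitted. Given the history at the admission of a pair, its recorded samples are an initial segment of an i.i.d. sequence of length $T$. Fix the pair and a sample size $\nu\le T$. All variables below have range at most $2b$, and $2\beta\le\gamma\le1/(4b)$, so Lemma 10 applies. Its lower bound gives (5).

Let $u=V-h^*$. By the Cauchy–Schwarz inequality and monotonicity in $\theta$,
$$\widehat E_\beta[r+V]\le\widehat E_{2\beta}[r+h^*]+\widehat E_\gamma[u].$$
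Lemma 10 bounds the first term by $r(s,a)+p_{s,a}h^*+6\beta\sigma^2(s,a)+\iota/(2\beta\nu)$.

For the second term, let $\omega=e^{-\iota}/T^2$. Call $s'$ *heavy* if $p(s'|s,a)\ge\omega$, and *light* otherwise. There are at most $1/\omega$ heavy states. With probability at least $1-T^2\omega=1-e^{-\iota}$, no light state occurs twice among the $T$ samples.

Given $V\in\mathcal V_n$, define $V^\circ$ by modifying its at most $n$ exceptional states. On heavy ones, round $V$ to the grid of mesh $b/T$ in $[-\tau,c]$. On light ones, use the constant value of $V$. The functions $V^\circ$ form a fixed family of size at most $2(1+(T+1)/\omega)^n=e^{O(n\iota)}$. With probability at least $1-e^{-\iota}$, all the functions $u^\circ=V^\circ-h^*$ therefore satisfy
$$\widehat E_\gamma[u^\circ]\le p_{s,a}u^\circ+3\gamma\,\mathrm{Var}_{s,a}(u^\circ)+O\big(n\iota/(\gamma\nu)\big).$$

Both the empirical and the true mean of $|u-u^\circ|$ are at most $2bn/\nu$. The partial derivative of $\widehat E_\gamma$ in each sample value is at most $e^{1/2}/\nu$. Consequently,
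$$\widehat E_\gamma[u]\le\widehat E_\gamma[u^\circ]+\frac{4bn}\nu,\qquad p_{s,a}u^\circ\le p_{s,a}u+\frac{2bn}\nu,\qquad\mathrm{Var}_{s,a}(u^\circ)\le2\,\mathrm{Var}_{s,a}(u)+\frac{4b^2n}{\nu}.$$
Combining these inequalities gives (6). For each pair we have excluded at most $3T+1$ events of probability at most $e^{-\iota}$. $\square$

## B. Regret Analysis of SCOUT (Proof of Theorem 3)

We work on the events of Lemmas 9 and 11, and we apply Lemma 8 twice in each of the at most $T$ phases. Outside the phase under consideration, the variables of Lemma 8 are set to zero. The total failure probability is at most $13AT^2e^{-\iota}\le\delta$.

Fix a phase $n$, possibly cut short by the horizon. Let $T_n$ be its length, $P$ its number of probes, and $G_n$ the sum of $\Delta_t$ over its steps. Let $J\lesssim nA\iota$ be the number of outbound legs that end with a sample count reaching a power of two.

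### B.1 Optimism

Take the core $(C,f)$ and raise $f$ to $c$ on $C\setminus U$. By (5) and monotonicity, the result is a plan with gain $g^*-\varepsilon$. By Lemma 2, every computed plan has
$$g\ge g^*-\varepsilon-2/T. \tag{7}$$

### B.2 A probe costs at most $b$

Let $\Phi_t$ be the current function $V$ on outbound steps, and the function $s\mapsto-\tau(s)$ on return steps. Put $u_t=\Phi_t-h^*\in[-b,b]$ and $v_t=\mathrm{Var}(u_t(s_{t+1})|\mathcal F_t)$. By the definition of the gaps,
$$\Delta_t=\mathbb E\big[g^*+\Phi_t(s_t)-r_t-\Phi_t(s_{t+1})\,\big|\,\mathcal F_t\big]+\mathbb E[u_t(s_{t+1})|\mathcal F_t]-u_t(s_t).$$

On a return step, the first term equals $g^*-\mathbb E[r_t|\mathcal F_t]-1\le0$, and we set $e_t=0$. On an outbound step, (3), (6) and (7) bound it by $e_t+6\gamma v_t$, where
$$e_t=\varepsilon+\frac2T+6\beta\sigma_t^2+\frac{B}{\max\{1,\nu(s_t,a_t)\}}.$$
This also holds when $\nu(s_t,a_t)=0$, since the first term is at most $b+1\le B$.

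Apply Lemma 8 with $x_t=b-u_t(s_t)$, $y_t=b-u_t(s_{t+1})$, $R=2b$, $d_t=\Delta_t$, and error term $e_t+6\gamma v_t$. The variance terms cancel because $6\gamma=\eta/(16R)$. We obtain
$$\frac{G_n}{1+\eta}\le\sum_te_t+\sum_t\big(\psi(x_{t+1})-\psi(y_t)\big)+2b+\frac{4b\iota}\eta,$$
where the second sum runs over consecutive steps of the phase.

Now $x_{t+1}-y_t=\Phi_t(s_{t+1})-\Phi_{t+1}(s_{t+1})$. There are three cases.

- It vanishes within a leg, and also at $o$, where every $\Phi_t$ is zero.
- It is at most $0$ at a turning state with $V=-\tau$.
- It is at most $b$ at the other turning states, of which there are at most $P+J$.

The second sum is thus at most $b(P+J)$.

For each pair, the terms $1/\max\{1,\nu\}$ sum to at most $2+\log_2T$. By Lemma 9 and (4),
$$\sum_te_t-\varepsilon T_n\ \lesssim\ 1+\beta(bT+b^2\iota)+nA\iota^2\Big(\frac1\beta+\frac n\gamma\Big)\ \lesssim\ W(n).$$
Therefore
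$$G_n\le(1+\eta)bP+2\varepsilon T_n+O(W(n)). \tag{8}$$

### B.3 A probe outside the enclosure costs at least $\lambda$

Let $K$ be a smallest $(k,\lambda,\varepsilon)$-enclosure. Let $\rho(s)$ be the expected sum of $\Delta+\varepsilon$ when following $\pi_0$ from $s$ to $o$. It equals the expected sum of $g^*+\varepsilon-r$ plus $h^*(s)$, so $0\le\rho\le2b$.

For $C\ni o$ with $|C|\le k$, define
$$w_C(s)=\sup\ \mathbb E_s\Big[\lambda\mathbf 1\{s_\sigma\in C\setminus K\}-\rho(s_\sigma)-\sum_{t<\sigma}\big(\Delta(s_t,a_t)+\varepsilon\big)\Big].$$
The supremum is over policies and bounded stopping times $\sigma$ before which all states lie in $C$. Stopping at once gives the lower bound in
$$\lambda\mathbf 1\{s\in C\setminus K\}-\rho(s)\le w_C(s)\le\lambda\le2b. \tag{9}$$
Lemma 1 and (1) give $w_C(o)\le0$, so $w_C(o)=0$.

For $s\in C$ and any action $a$, we also have
$$p_{s,a}w_C\le w_C(s)+\Delta(s,a)+\varepsilon .$$
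To see this, play $a$, continue optimally with at most $j$ further steps, and let $j\to\infty$ by monotone convergence.

Let $\Psi_t=w_C$ on outbound steps, where $C$ belongs to the current plan, and let $\Psi_t=-\rho$ on return steps. In both cases,
$$\mathbb E[\Psi_t(s_{t+1})|\mathcal F_t]\le\Psi_t(s_t)+\Delta_t+\varepsilon .$$
Apply Lemma 8 with $x_t=2b+\Psi_t(s_t)$, $y_t=2b+\Psi_t(s_{t+1})$, $R=4b$, $e_t=\Delta_t+\varepsilon$ and $d_t=0$.

The difference $x_{t+1}-y_t$ vanishes within a leg and at $o$. By (9), it is at most $0$ at every turning state, and at most $-\lambda$ at a probe outside $K$. If the phase is completed and has $P_{\rm out}$ such probes, we get
$$\frac{\lambda P_{\rm out}}{1+\eta}\le G_n+\varepsilon T_n+4b+\frac{8b\iota}\eta . \tag{10}$$

### B.4 Bounding the last phase

Suppose that phase $n$ is completed and $n\ge N/\eta$. Then $P=nm$. Each state is probed at most $m$ times, so
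$$P_{\rm out}\ge P-m|K|\ge(1-\eta)P.$$
Since $\kappa=10\eta\le1$, the left side of (10) is at least
$$(1+\kappa)(1-\eta)^2bP\ge(1+6\eta)bP.$$
Substituting (8) into (10) gives
$$5\eta b\,nm\le3\varepsilon T+\zeta W(n)$$
for a numerical constant $\zeta\ge1$ that does not depend on the choice of $m$. This is the constant used in (4). The left side is then at least $5\zeta W(n)$, so $W(n)\le\varepsilon T$.

Every completed phase thus has $n<N/\eta$ or $W(n)\le\varepsilon T$. Since $n_0\le N$ and $W(2n)\le4W(n)$, the last phase $\bar n$ satisfies
$$W(\bar n)\le4\max\{W(N/\eta),\,\varepsilon T\}. \tag{11}$$
If $\varepsilon=0$, then $\bar n\le2N/\eta=20N/\kappa$, which is the claim about $|U|$.

### B.5 Summing over phases

In every phase, $bP\le bnm\lesssim W(n)/\eta$. We also have $W(2n)\ge\sqrt2\,W(n)$. Summing (8) and using (11),
$$\sum_{t\le T}\Delta_t\ \lesssim\ \frac{W(\bar n)}\eta+\varepsilon T\ \lesssim\ \frac{\iota\sqrt{bNAT}}{\kappa^{3/2}}+\frac{\iota^2bN^2A}{\kappa^4}+\frac{\varepsilon T}\kappa .$$
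The gaps are nonnegative, so the same bound holds for every partial sum. Lemma 9 converts it into the stated bound on $\mathrm{Reg}(t)$. $\square$

## C. Unknown $c$ and $\tau$ (Proof of Theorem 4)

We use a selection scheme in the spirit of regret balancing (Abbasi-Yadkori et al., 2020). Let $R=\sqrt T$.

**The algorithm.** A *candidate* is a pair of powers of two $(c',T')$ with $c'\le2T$ and $T'\le T$. A *block* of this candidate executes SCOUT from scratch for $T'$ steps and then returns to $o$. SCOUT is called with $c=\tau=c'$, $k=\infty$, $\kappa=1$ and confidence $\delta/(4T)$.

Each candidate has an index, initially $1$. We repeatedly select a candidate with the largest index $q$. We execute its blocks until the sum of $q-r_t$ since the selection reaches $2R$, interrupting the current block if necessary. Call this a *run*. If it lasted $t$ steps, we lower the candidate's index by $R/t$ and return to $o$.

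**A good candidate.** Take $c'\in[H,2H)$. Theorem 3 bounds the regret of a call of SCOUT, at all its times, by
$$F(T')=\widetilde O\big(\sqrt{HNAT'}+HN^2A\big)+O(\varepsilon T').$$
The theorem is trivial unless $T$ exceeds $H^2N^4A^2$ by a sufficiently large polylogarithmic factor. We may therefore assume that $F(1)\le R/4$. We may also assume that, with probability at least $1-\delta/4$, all returns take at most $R/2$ steps. Indeed, $\pi_0$ reaches $o$ within $2c'$ steps with probability at least $1/2$ from every state.

Let $T'\le T$ be the largest power of two with $F(T')\le R/2$. Then $R/T'=\widetilde O(HNA/\sqrt T+\varepsilon)$. There is thus a number $\varepsilon_*\ge R/T'$ with $\varepsilon_*=\widetilde O(HNA/\sqrt T+\varepsilon)$ such that, with probability at least $1-\delta$:

- (a) the first $t$ steps of every run of $(c',T')$ have regret at most $R+\varepsilon_*t$;
- (b) every interval of $t$ steps satisfies $\sum(r_i-g^*)\le R+\varepsilon_*t$.

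Claim (a) holds because at most $1+t/T'$ blocks have started, each with regret at most $R$. Claim (b) follows from Lemma 9 and $\Delta_i\ge0$.

**Regret of a run.** Suppose that a run of the good candidate with index $q$ ends after $t$ steps. By (a), $t(q-g^*)\ge R-\varepsilon_*t$, so its new index is at least $g^*-\varepsilon_*$. Hence every selected index is at least $g^*-\varepsilon_*$. A run of length $t$, together with the following return, therefore has regret at most $4R+\varepsilon_*t$.

**Number of runs.** Fix a candidate and let $x=q-g^*+\varepsilon_*$, which is nonnegative whenever the candidate is selected. A completed run has $\sum(q-r_i)\le3R$, so (b) gives $x\le4R/t+2\varepsilon_*$.

If $x\ge4\varepsilon_*$, the run lowers $x$ by at least $x/8$. This happens $O(\log T)$ times. Suppose that there are $j+1$ further runs, of lengths $t_1,\dots,t_{j+1}$. Then $\sum_{i\le j}R/t_i\le4\varepsilon_*$ and $\sum_it_i\le T$. The Cauchy–Schwarz inequality gives
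$$jR\le2\sqrt{\varepsilon_*TR}\le R+\varepsilon_*T .$$
There are $O(\log^2T)$ candidates, so the total regret is $\widetilde O(R+\varepsilon_*T)$. $\square$

## D. Hard Extensions (Proof of Theorem 7)

### D.1 The construction

We add a state $z$ and two *dig* actions. In a state of $M$, a dig earns $0$ and leads to $o$, unless it *succeeds*, in which case it leads to $z$.

Fix a target gain $g'\in(g^*,3/4]$. At $z$, the reset earns $0$ and leads to $o$. Every other action earns $1$, leads to $o$ with probability $(1-g')/\lambda$, and otherwise stays. The expected sum of $r-g'$ over the rewarded steps of a stay in $z$ is at most $\lambda$, with equality if the stay is not interrupted.

Let $j=\min\{k,T\}$. Call $X\subseteq\mathcal S\setminus\{o\}$ *cheap* if $|X|\le j$ and some trip in $M$ has
$$\ell_{\varepsilon/2}<\lambda\,\mathbb P(\text{turn in }X).$$
Take a maximal family $X_1,\dots,X_d$ of disjoint cheap sets.

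### D.2 Many cheap sets

Suppose that $d\ge4T/\varepsilon$, and let $g'=g^*+\varepsilon/2$. In the extension $M_i$, digs succeed exactly on $X_i$. Repeat the trip that makes $X_i$ cheap, and dig instead of resetting whenever it turns in $X_i$. This has gain above $g'$.

In the MDP where no dig succeeds, the learner's expected reward is at most $g^*T+1$, because $h^*\ge-1$. There it digs in at most $T$ of the sets. So for some $i$, it digs in $X_i$ with probability at most $T/d\le\varepsilon/4$.

Until such a dig, its trajectory in $M_i$ has the same law. Its expected reward in $M_i$ is therefore at most $g^*T+1+\varepsilon T/4$, and its expected regret is at least $\varepsilon T/4-1$.

### D.3 Few cheap sets

Otherwise, $K=\{o\}\cup\bigcup_iX_i$ has fewer than $N_k(\lambda,\varepsilon)$ states, so some trip in some set $C$ violates (1). If $k\le T$, then $C\setminus K$ is cheap, contradicting maximality. Hence $j=T$.

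Let $X=\mathcal S\setminus K$ and
$$\mu=\inf_{\text{trips}}\frac{\ell_\varepsilon}{\mathbb P(\text{turn in }X)}\in[\varepsilon,\lambda).$$
By maximality, every trip and every $X'\subseteq X$ with $|X'|\le T$ satisfy
$$\ell_\varepsilon\ge\mu\,\mathbb P(\text{turn in }X),\qquad\ell_{\varepsilon/2}\ge\mu\,\mathbb P(\text{turn in }X'). \tag{12}$$

Let $g'=g^*+\varepsilon$. For each $s\in X$, independently choose one of the two digs uniformly as its *key*. The key succeeds with probability $\mu/\lambda$, and all other digs fail. Repeating trips whose ratio approaches $\mu$, and playing the key at the turn, shows that the optimal gain is at least $g'$.

Cut the learner's trajectory after each dig and the stay in $z$ that may follow it. Complete the last piece by a reset if necessary, which adds at most one step. Without its stay in $z$, each piece is a trip in $M$, with the dig acting as a reset.

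Condition on the history before a piece, and let $X'\subseteq X$ be the set of states already dug. The keys outside $X'$ are still uniform and independent. By (12), the expected sum of $r-g'$ over the piece's rewarded steps in $z$ is at most
$$\frac\mu2\Big(\mathbb P(\text{turn in }X)+\mathbb P(\text{turn in }X')\Big)\le\frac{\ell_\varepsilon+\ell_{\varepsilon/2}}2=\ell_\varepsilon-\frac\varepsilon4\,\mathbb E[\text{length of the trip}].$$
The trip itself has expected sum of $g'-r$ equal to $\ell_\varepsilon$. A reset from $z$ contributes a further $g'\ge\varepsilon/4$.

Let $T_z$ be the number of rewarded steps in $z$, and let $\mathcal R=g'T-\mathbb E\sum_{t\le T}r_t$. Summing over the pieces gives
$$\mathcal R+1\ge\frac\varepsilon4(T-\mathbb ET_z).$$
In particular $\mathcal R\ge-1$. Moreover $\mathbb ET_z\le g'T-\mathcal R\le3T/4+1$. Thus $\mathcal R\ge\varepsilon T/16-2$ on average over the keys, and hence for some choice of keys.

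### D.4 The span of the extensions

Each hard extension is finite and communicating. Its optimality equation therefore has a solution $(\bar g,\bar h)$ with $\bar h(o)=0$ and $\bar g\ge g'>g^*$. The reset gives $\bar h\ge-1$, and the equation at $z$ gives $\bar h(z)\le\lambda$.

Let $s$ maximize $\bar h-h^*$ over $\mathcal S$. If an action of $M$ were greedy for $\bar h$ at $s$, we would get $\bar g\le g^*$. So a dig is greedy there, and $\bar h(s)\le\lambda$. It follows that $\bar h\le h^*+\lambda-h^*(s)\le c+\lambda$ on $\mathcal S$. Hence $sp\{\bar h\}\le c+\lambda+1$. $\square$
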